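\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[norelsize,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Phase retrieval at the quantum limit]{Phase retrieval at the quantum limit with a bounded number of masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffraction imaging with masks spends two scarce resources: masks and photons.
For an arbitrary signal with $M$ entries, the best stability guarantees call for on the order of $\log M$ masks, and the standard mask ensembles cannot do with fewer.
In this paper, we show that under shot noise, the logarithm can be removed at essentially no cost in photons.
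For every $\varepsilon>0$, we construct a random ensemble of $K(\varepsilon)$ masks from which any given unit-norm signal is reconstructed, with probability $1-\varepsilon$, to squared error $(1+\varepsilon)M/N$.
Here, $M$ is large, the photon budget $N$ is at least $M(\log M)^C$, and reconstruction takes $\mathcal{O}(N)$ operations.
No measurement achieves $(1-\varepsilon)M/N$ for every signal.
The construction applies the polarization method on a lattice instead of an expander.
We also show that when the noise is adversarial, the best noise amplification available from $K$ random masks is $M^{\Theta(1/K)}$.
\end{abstract}

\maketitle

\section{Introduction}

A detector in the far field records the intensity of a diffracted wave and loses its phase.
One way to compensate is to illuminate the specimen several times through different masks, as proposed by Cand\`{e}s, Eldar, Strohmer and Voroninski~\cite{CESV}.
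Every mask has to be fabricated and aligned, and every photon damages the specimen.
It is therefore natural to ask how few masks and how few photons suffice, and whether saving on one forces us to spend on the other.

Three or four masks determine almost every signal~\cite{CESV,PYB}, but these designs fail on some signals and are unstable near them.
Guarantees for arbitrary signals have come with more masks.
Bandeira, Chen and Mixon~\cite{BCM} adapted the polarization method of~\cite{ABFM} to recover every signal in $\mathbb{C}^M$ from $\mathcal{O}(\log M)$ masks.
They proved that their graph needs the logarithm in order to have a spectral gap, and they left stability open.
For independent random masks and a fixed signal, Cand\`{e}s, Li and Soltanolkotabi~\cite{CLS} showed that PhaseLift succeeds with $\mathcal{O}(\log^4M)$ masks, and they suggested that a number independent of $M$ might be enough.
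Gross, Krahmer and Kueng~\cite{GKK} reduced the count to $\mathcal{O}(\log^2M)$ and showed that $\Omega(\log M)$ masks are necessary for their ensemble.
Recently, Huang and Li~\cite{HL} reached $\mathcal{O}(\log M)$, and Cai, Jin, Wu and Xia~\cite{CJWX} proved stability at this rate, with a loss of $\log^2M$ in the error.
In this paper, we show that with a different random ensemble and the physical model of noise, a bounded number of masks suffices, and that it loses almost nothing in the error.

To cover both signals and images, let $G=\mathbb{Z}_{M_1}\times\mathbb{Z}_{M_2}$ and $M=M_1M_2$; taking $M_2=1$ gives $\mathbb{Z}_M$.
Define the discrete Fourier transform of $x\in\mathbb{C}^G$ by
\begin{equation*}
(Fx)(m):=\sum_{j\in G}x_j\chi_j(m),
\qquad
\chi_j(m):=e^{2\pi\ii(j_1m_1/M_1+j_2m_2/M_2)}.
\end{equation*}
Signals carry the Euclidean norm and the distance $\dist(x,z):=\min_{|c|=1}\|z-cx\|$.
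Scalar- or vector-valued functions of the frequency $m$ carry the norm $\|Y\|_\av^2:=\frac1M\sum_m|Y(m)|^2$, so that $F$ is unitary.
A \textit{mask} is a vector $d\in\mathbb{C}^G$, acting by entrywise multiplication.
We call masks $d_1,\ldots,d_K$ \textit{admissible} if
\begin{equation*}
\sum_{k=1}^K|d_k(j)|^2\leq1\qquad\forall j\in G,
\end{equation*}
which caps the total illumination of each pixel.
We write $\A x:=(F(d_kx))_{k=1}^K$.
Given a unit-norm signal $x$ and a photon budget $N$, we observe the independent counts
\begin{equation}
\label{eq.model}
c_k(m)\sim\operatorname{Poisson}\Big(n\,|F(d_kx)(m)|^2\Big),
\qquad n:=N/M.
\end{equation}
We call $n$ the \textit{dose}.
The expected total count is at most $N$, however many masks are used.

Our main result (Theorem~\ref{theorem.main}) is that for every $\varepsilon>0$, a random ensemble of $K(\varepsilon)$ admissible masks allows any given $x$ to be estimated with
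\begin{equation*}
\dist(\hat x,x)^2\leq(1+\varepsilon)\frac MN
\end{equation*}
with probability $1-\varepsilon$, provided $M$ is large and the dose exceeds a fixed power of $\log M$.
The masks are all drawn in advance, and nothing is assumed about the flatness or sparsity of $x$.
The quantity $M/N$ is the quantum limit for estimating a pure state from $N$ copies~\cite{BM,Hayashi,MP}, so the leading constant cannot be improved by any measurement (Theorem~\ref{theorem.quantum limit}).
As in~\cite{CJWX,CLS,GKK,HL}, and unlike in~\cite{BCM}, the signal is fixed before the masks are drawn.

Related economies have been studied in quantum tomography: near-optimal estimation with a constant number of bases~\cite{XYZ}, and nearly linear-time reconstruction from Pauli or shallow Clifford measurements~\cite{CK,GGHSS}.
These works are not confined to one mask followed by one Fourier transform, and that constraint has a real cost.
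Indeed, we will see that $K$ masks necessarily amplify adversarial noise by a factor of order $M^{1/K}$.
Our main result therefore cannot be deduced from a worst-case stability estimate.
Instead, we rely on the principle that a lattice averages out independent noise even though it has no spectral gap, as in the work of Abbe, Massouli\'{e}, Montanari, Sly and Srivastava~\cite{AMMSS} on synchronization.

In the next section, we set up polarization on a lattice and show how to extract relative phases from photon counts without bias.
In Section~3, we construct a mask whose small Fourier coefficients cannot disconnect the lattice, and we obtain the error $M/N$ up to logarithmic factors.
Section~4 removes these factors and proves the main result, along with its converse.
In Section~5, we determine the effect of adversarial noise, and we close in Section~6 with some open problems.

\section{How to polarize without a spectral gap}

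Throughout, $C$ and $c$ denote positive constants that do not depend on $G$, $x$ or $n$.
Let $\omega:=e^{2\pi\ii/3}$.
The polarization method~\cite{ABFM} rests on the identity
\begin{equation}
\label{eq.polarization}
A\overline B=\frac13\sum_{t=0}^2\omega^t|A+\omega^tB|^2.
\end{equation}
If $E_a$ denotes multiplication by $(\chi_j(a))_{j\in G}$, then $F(E_ay)(m)=(Fy)(m+a)$.
As observed in~\cite{BCM}, three masks therefore compare every Fourier coefficient with its shift by $a$.

\begin{definition}
\label{definition.ensemble}
Let $h$ be a mask with $\|h\|_\infty\leq1$, and let $a_1,\ldots,a_r\in G$.
The \textit{polarized ensemble} consists of the $3r+1$ masks
\begin{equation*}
\frac{h}{\sqrt{6r+1}}
\qquad\text{and}\qquad
\frac{E_{a_i}h+\omega^th}{\sqrt{6r+1}},
\qquad i=1,\ldots,r,\quad t=0,1,2.
\end{equation*}
We call the first one the vertex mask and the others edge masks.
\end{definition}

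These masks are admissible, since $\sum_t|z+\omega^t|^2=6$ whenever $|z|=1$.
They measure relative phases along the edges of a Cayley graph of $G$.
We keep $r$ bounded, so this graph is not an expander~\cite[Theorem~11]{BCM}.
Rather, we view it as a quotient of the lattice $\mathbb{Z}^r$ under the map $\pi(v):=\sum_iv_ia_i$.
A \textit{cube of side $S$} is a translate of $\{0,\ldots,S-1\}^r$.
The eigenvalues of the graph's Laplacian are
\begin{equation*}
\Lambda_j:=\sum_{i=1}^r|\chi_j(a_i)-1|^2,\qquad j\in G.
\end{equation*}
Some of these are tiny, but for random shifts, any particular one is unlikely to be:

\begin{lemma}
\label{lemma.shifts}
Draw $a_1,\ldots,a_r$ independently and uniformly from $G$, where $r\geq5$.
\begin{itemize}
\item[(i)] With probability at least $1-\beta_r$, every cube of side $S\geq5M^{1/r}$ contains at least one and at most $(2S)^r/M$ preimages under $\pi$ of each member of $G$.
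Here, $\beta_r$ depends only on $r$ and tends to $0$ as $r\to\infty$.
\item[(ii)] For every $j\in G$ and $p\in\{1,2\}$, we have $\E[\Lambda_j^{-p};\,\Lambda_j>0]\leq5$.
\end{itemize}
\end{lemma}

\begin{proof}
If $j$ has order $q$, then $\chi_j(a_i)$ is a uniformly random $q$th root of unity.
Also, the equation $qj=0$ has at most $q^2$ solutions in $G$.

For (i), take $L:=\lceil2M^{1/r}\rceil$ and $f_j:=\prod_i|\frac1L\sum_{t=0}^{L-1}\chi_j(ta_i)|^2$.
The expectation of each factor is the probability that two uniform members of $\{0,\ldots,L-1\}$ agree modulo $q$.
This equals $1/L$ if $q\geq L$, and it is at most $\lceil L/q\rceil/L\leq\min\{2/q,2/3\}$ if $2\leq q<L$.
Thus
\begin{equation*}
\E\sum_{j\neq0}f_j\leq2^{-r}+\sum_{q\geq2}q^2\min\{2/q,2/3\}^r=:\beta_r.
\end{equation*}
With probability at least $1-\beta_r$, we then have $\sum_{j\neq0}f_j<1$.
For independent uniform $v,v'$ in a cube of side $L$, Fourier inversion gives
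\begin{equation*}
M\Pr\big(\pi(v-v')=m\big)=1+\sum_{j\neq0}f_j\overline{\chi_j(m)}>0.
\end{equation*}
Hence every cube of side $2L-1\leq5M^{1/r}$ maps onto $G$.
For the upper bound, choose one preimage of each member of $G$ in the given cube of side $S$.
Adding these $M$ points to the preimages of $m$ in that cube produces distinct points of a cube of side $2S$.

For (ii), we use $|e^{2\pi\ii k/q}-1|\geq4|k|/q$ for $|k|\leq q/2$.
The event $0<\Lambda_j\leq t^2$ is impossible unless $q\geq4/t$, in which case $\Pr(|\chi_j(a_i)-1|\leq t)\leq1/q+t/2\leq t$.
So $\Pr(0<\Lambda_j\leq t^2)\leq t^r$, and the expectation is at most $1+\int_1^\infty u^{-r/(2p)}du\leq5$.
\end{proof}

Our lattice has diameter of order $M^{1/r}$, so even a slight bias in the relative phases can accumulate into a large error.
The obvious estimate, namely the argument of \eqref{eq.polarization} evaluated on the counts, need not be unbiased.
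The remedy is to give each photon a random angle, which makes the three phase shifts behave like a continuum of them.

\begin{lemma}
\label{lemma.dither}
Let $A,B\neq0$, and let $c_t\sim\operatorname{Poisson}(\nu|A+\omega^tB|^2)$ be independent for $t=0,1,2$.
To each of the $c_t$ photons, assign an independent angle $\alpha$ with density $\frac1{2\pi}(1+\cos(\alpha-2\pi t/3))$.
Let $Z$ be the sum of $e^{\ii\alpha}$ over all photons, and let $\hat\theta:=\arg Z$, drawn uniformly if $Z=0$.
Then the error $\xi\in(-\pi,\pi]$ defined by $\xi\equiv\hat\theta-\arg(A\overline B)\pmod{2\pi}$ has mean zero, and for all $u>0$,
\begin{equation*}
\Pr(|\xi|\geq u)\leq4e^{-cu^2/\sigma^2},
\qquad\text{where}\quad
\sigma^2:=\frac1\nu\bigg(\frac1{|A|^2}+\frac1{|B|^2}\bigg).
\end{equation*}
In particular, $\E\xi^2\leq C\min\{1,\sigma^2\}$.
\end{lemma}

\begin{proof}
Put $\theta:=\arg(A\overline B)$ and $S:=|A|^2+|B|^2$.
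The angles form a Poisson process on the circle with intensity
\begin{equation*}
\frac\nu{2\pi}\sum_{t=0}^2\Big(S+2|AB|\cos\big(\theta-\tfrac{2\pi t}3\big)\Big)\Big(1+\cos\big(\alpha-\tfrac{2\pi t}3\big)\Big)
=\frac{3\nu}{2\pi}\Big(S+|AB|\cos(\alpha-\theta)\Big).
\end{equation*}
This is invariant under reflection about $\theta$.
Since $\Pr(\xi=\pi)=0$, it follows that $\xi$ is symmetric.
Next, $\E Z=\frac32\nu|AB|e^{\ii\theta}$, and the total intensity is $3\nu S$.
Bernstein's inequality for compound Poisson sums, applied to the real and imaginary parts, gives
\begin{equation*}
\Pr(|Z-\E Z|\geq s)\leq4e^{-cs^2/(\nu S+s)}.
\end{equation*}
We have $|\xi|\leq\pi|Z-\E Z|/|\E Z|$.
For $u\leq\pi$, the result follows by taking $s=u|\E Z|/\pi$, which is at most $\nu S$.
\end{proof}

We will also use three standard facts.
First, Hoeffding's inequality gives
\begin{equation}
\label{eq.hoeffding}
\Pr\bigg(\Big|\sum_j\zeta_jy_j\Big|>t\|y\|\bigg)\leq4e^{-t^2/4}
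\end{equation}
for independent centered $\zeta_j$ with $|\zeta_j|\leq1$, and the same bound holds for standard complex Gaussians.
Second, if $X\sim\operatorname{Poisson}(\mu)$, then
\begin{equation}
\label{eq.square root}
\E\big(\sqrt X-\sqrt\mu\big)^4\leq4,
\end{equation}
because $|\sqrt X-\sqrt\mu|\leq\min\{|X-\mu|/\sqrt\mu,|X-\mu|^{1/2}\}$.
Together with the central limit theorem, this implies that the mean and variance of $\sqrt X-\sqrt\mu$ tend to $0$ and $1/4$ as $\mu\to\infty$.
Third, sums of independent log-concave random vectors are log-concave, and a log-concave density on the plane with covariance $s^2I$ is bounded by $C/s^2$ (see~\cite[Theorem~5.14]{LV}).

\section{Masks with few small Fourier coefficients}

By Lemma~\ref{lemma.dither}, an edge is reliable when $Y:=F(hx)$ is not too small at its endpoints.
An expander tolerates the loss of a constant fraction of its vertices, but a lattice is cut in two by a single hyperplane.
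It is thus not enough for small values of $Y$ to be rare on average; we need them to be rare everywhere.

We achieve this with a mask that has two parts.
If $x$ has many comparable entries, then a Gaussian part makes nearby values of $Y$ almost independent.
If not, then $x$ is almost sparse, and a heavy-tailed part makes a single entry of $hx$ outweigh all the others, so that $Y$ has no small values at all.
The second mechanism is the following property of heavy tails, familiar from the series representation of stable laws~\cite{LWZ} and from streaming algorithms~\cite{Andoni}.

\begin{lemma}
\label{lemma.isolation}
Let $y_1,\ldots,y_s>0$, and let $X_1,\ldots,X_s$ be independent standard exponential random variables.
With probability at least $0.99$, the largest of the numbers $y_jX_j^{-201}$ is at least twice the sum of the others.
\end{lemma}

\begin{proof}
View $X_j/y_j^{1/201}$ as the first arrival of a Poisson process of rate $y_j^{1/201}$.
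Superpose these independent processes, and rescale time to get a unit-rate process $\Gamma_1<\Gamma_2<\cdots$.
The sum of the other numbers divided by the largest is at most $\sum_{k\geq2}(\Gamma_1/\Gamma_k)^{201}$.
This has expectation $\E\int_{\Gamma_1}^\infty(\Gamma_1/t)^{201}dt=1/200$, and Markov's inequality gives the result.
\end{proof}

In the rest of this section, $\ell\geq\log M$ is an integer.
``With high probability'' means with probability tending to $1$ as $\ell\to\infty$ for fixed $r$, uniformly in everything else.

\begin{lemma}
\label{lemma.reference}
For every $r\geq5$, there is $C_r$ such that the following holds for all sufficiently large $\ell$.
There is a random mask $h$ with $\ell^{-C_r}\leq|h(j)|\leq1$ for all $j$ such that for every unit vector $x$, with probability at least $0.9$ over $h$ and independent uniform shifts $a_1,\ldots,a_r$, the function $Y=F(hx)$ vanishes nowhere and satisfies:
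\begin{itemize}
\item[(i)] $\|Y\|_\infty\leq\ell$.
\item[(ii)] For each $b\in\{1,\ldots,\ell\}$, every cube of side $2\ell$ contains fewer than $b$ points $v$ with $|Y(\pi(v))|<\ell^{-C_r}M^{-1/(2b)}$.
\item[(iii)] $\frac1M\sum_m(|Y(m)|^2+e^{-\ell})^{-1}\leq\ell^{C_r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q:=\ell^{r+5}$, $s:=\ell q$ and $\gamma:=(\ell^2s)^{-202}$, and define $C_r$ by $\ell^{-C_r}=\gamma^2\ell^{-r}$.
For each $j\in G$, independently draw a uniform sign $\zeta_j$, a standard exponential $X_j$ and a standard complex Gaussian $g_j$.
Let $\tilde X_j$ be the point of $[1/(\ell s),\ell]$ nearest to $X_j$, and set
\begin{equation*}
w_j:=(\ell s\tilde X_j)^{-201}\in[\gamma\ell^2s,1],
\qquad
h(j):=\tfrac12\zeta_jw_j+\gamma g_j.
\end{equation*}
With high probability, $\|g\|_\infty\leq\ell$, and then $\gamma\leq|h(j)|\leq1$ for all $j$.
Otherwise, we replace $h$ with the all-ones mask and count this outcome as a failure.
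It thus suffices to analyze the unmodified $h$.

Property (i) holds with high probability by \eqref{eq.hoeffding} and a union bound over the $M\leq e^\ell$ frequencies.
Conditioned on $\zeta$ and $w$, each $Y(m)$ has a density bounded by $1/(\pi\gamma^2)$.
Hence $Y$ almost surely vanishes nowhere, and $\E(|Y(m)|^2+e^{-\ell})^{-1}\leq3\ell/\gamma^2$.
By Markov's inequality, (iii) holds with high probability.

For (ii), sort the entries of $x$ by decreasing modulus, and let $\tau_k$ be the norm of what remains after deleting the first $kq$ of them.
There are two cases.

\medskip
\textit{Case 1: $\tau_\ell\leq\gamma$.}
Write $x=x'+x''$, where $x'$ has at most $s$ nonzero entries and $\|x''\|\leq\gamma$.
Then $\|x'\|_\infty\geq1/(2\sqrt s)$.
With high probability, $\tilde X_j=X_j$ throughout the support of $x'$.
When this happens and the event of Lemma~\ref{lemma.isolation} holds for the numbers $|x'_j|$, the triangle inequality gives
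\begin{equation*}
|F(\zeta wx')(m)|\geq\frac12\max_jw_j|x'_j|\geq\frac{\gamma\ell^2\sqrt s}4
\qquad\forall m\in G.
\end{equation*}
By \eqref{eq.hoeffding}, both $F(\zeta wx'')$ and $\gamma F(gx)$ are bounded everywhere by $\gamma\ell$ with high probability.
So with probability at least $0.99-o(1)$, we have $|Y|\geq\gamma$ everywhere, which implies (ii).

\medskip
\textit{Case 2: $\tau_\ell>\gamma$.}
Since $\tau_0=1$ and $\gamma>2^{-\ell}$, there is $k<\ell$ with $\tau_{k+1}\geq\tau_k/2$.
Let $x'$ be what remains of $x$ after deleting its first $(k+1)q$ entries.
Then $\|x'\|>\gamma$ and $\|x'\|_\infty^2\leq\tau_k^2/q$, so the probabilities $p_j:=|x_j'|^2/\|x'\|^2$ are at most $4/q$.
The Gaussian field $Z:=F(gx')/\|x'\|$ has covariance $\rho(m-m')$, where $\rho:=Fp$.
For $v\in\mathbb{Z}^r$ with $0<\|v\|_\infty<2\ell$, averaging over the shifts gives
\begin{equation*}
\E|\rho(\pi(v))|^2=\sum_{j,j'}p_jp_{j'}\mathbf{1}\{v_i(j-j')=0\ \forall i\}\leq\frac{16\ell^2}q.
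\end{equation*}
There are at most $(4\ell)^r$ such $v$.
By Markov's inequality and a union bound, all of them satisfy $|\rho(\pi(v))|\leq1/(2\ell)$ with high probability.
Fix shifts with this property.

Take $b\leq\ell$ distinct points in a cube of side $2\ell$.
By Gershgorin's theorem, the values of $Z\circ\pi$ at these points have covariance matrix at least $I/2$, so their joint density is at most $(2/\pi)^b$.
Now $Y$ is the sum of $\gamma\|x'\|Z$ and a function independent of $Z$, and $\gamma\|x'\|\geq\gamma^2$.
Hence $|Y\circ\pi|<t$ at all $b$ points with probability at most $(2t^2/\gamma^4)^b$.
The values of $Y\circ\pi$ on a cube depend only on the image of its corner, so a union bound needs at most $M(2\ell)^{rb}$ configurations.
With $t=\gamma^2\ell^{-r}M^{-1/(2b)}$, we find that (ii) fails with probability at most $\sum_{b\geq1}(2^{r+1}\ell^{-r})^b=o(1)$.
\end{proof}

We now describe the reconstruction.
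Fix an absolute constant $r\geq5$ with $\beta_r\leq1/20$, and use the polarized ensemble built from the mask and shifts of Lemma~\ref{lemma.reference}.
Set
\begin{equation*}
L:=\lceil5M^{1/r}\rceil,\qquad R:=(12\ell)^r,\qquad\tau:=\tfrac12\ell^{-C_r},\qquad n_1:=\frac n{6r+1}.
\end{equation*}
Let $\mathcal{B}$ be a cube of side $L\ell$, partitioned into $L^r$ \textit{cells} of side $\ell$.
In the event of Lemma~\ref{lemma.shifts}(i), each frequency has between $1$ and $R$ preimages in $\mathcal{B}$.
We assign each photon from an edge mask to one of $R$ slots uniformly at random, and we give each lattice edge $(v,v+e_i)$ of $\mathcal{B}$ its own slot from the three masks for $a_i$ at frequency $\pi(v)$.
By Poisson thinning, the lattice edges then carry independent data of the form in Lemma~\ref{lemma.dither}, with
\begin{equation*}
A=Y(\pi(v+e_i)),\qquad B=Y(\pi(v)),\qquad\nu=n_1/R.
\end{equation*}
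Algorithm~\ref{algorithm.lattice} combines these data by phase unwrapping and least squares, in the spirit of~\cite{GR}.
Its steps are detailed in the proof below.
If a step cannot be carried out, the algorithm returns an arbitrary unit vector.

\begin{algorithm}[h]
\caption{Polarization on a lattice}
\label{algorithm.lattice}
\SetAlgoLined
\KwIn{Counts from the polarized ensemble, with $c_0$ those of the vertex mask}
\KwOut{Unit vector $x_0$}
Call $v\in\mathcal{B}$ good if $c_0(\pi(v))\geq n_1\tau^2/2$\\
Estimate the relative phase along each lattice edge by Lemma~\ref{lemma.dither}\\
Choose an anchor in each cell, and join anchors of adjacent cells by good paths\\
Add the edge estimates along these paths, and unwrap the sums\\
Estimate the phases of the anchors by least squares\\
Extend to phases $\hat\theta(v)$ by adding edge estimates along shortest paths in each cell\\
Set $\hat Y(m)\leftarrow\sqrt{c_0(m)/n_1}\,e^{\ii\hat\theta(v)}$, where $v$ is a preimage of $m$\\
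Output the normalization of $h^{-1}F^{-1}\hat Y$
\end{algorithm}

\begin{theorem}
\label{theorem.coarse}
There is an absolute constant $C_1$ such that the following holds whenever $\ell\geq\log M$ is sufficiently large and $\ell^{C_1}\leq n\leq e^\ell$.
For every unit vector $x$, with probability at least $3/4$, the output of Algorithm~\ref{algorithm.lattice} satisfies
\begin{equation*}
\dist(x_0,x)^2\leq\frac{\ell^{C_1}}n.
\end{equation*}
The algorithm uses $\mathcal{O}(nM)$ operations in expectation.
\end{theorem}

Here and below, arithmetic, elementary functions and uniform random draws have unit cost.

\begin{proof}
Condition on masks for which Lemmas~\ref{lemma.shifts}(i) and~\ref{lemma.reference} succeed; this has probability at least $0.85$.
For large $C_1$, we have $n_1\tau^2\geq\ell^2$.
By the Chernoff bound, with high probability, every $v$ with $|Y(\pi(v))|\geq\tau$ is good, and every good $v$ has $|Y(\pi(v))|\geq\tau/2$.
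Condition also on vertex counts with this property.
The edge errors $\xi_e$ remain independent and centered.
An edge with good endpoints has $\sigma^2\leq\sigma_0^2:=8/(\nu\tau^2)$, and $\sigma_0^2\leq\ell^{\mathcal{O}(1)}/n$.

\medskip
\textit{Anchors.}
Since $M^{-1/(2\ell)}>1/2$, Lemma~\ref{lemma.reference}(ii) with $b=\ell$ shows that every cube of side $2\ell$ contains fewer than $\ell$ bad points.
A \textit{slice} of a cell is obtained by fixing one coordinate.
There are $\ell$ disjoint slices in each direction, so one of them is entirely good.
Slices in different directions intersect, and so the union of the good slices of a cell $Q$ is connected.
Choose the anchor $v_Q$ in this union.
If $Q$ and $Q'$ are adjacent, the same count yields a good slice of $Q\cup Q'$ that runs through both cells.
Therefore, $v_Q$ and $v_{Q'}$ are joined by a simple path of good points in $Q\cup Q'$, with at most $2\ell^r$ edges.
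These choices depend only on the vertex counts and the shifts.

\medskip
\textit{Unwrapping.}
Let $\theta(v):=\arg Y(\pi(v))$.
The signed sum of the edge estimates along the path from $v_Q$ to $v_{Q'}$ is
\begin{equation*}
\vartheta(Q,Q')\equiv\theta(v_{Q'})-\theta(v_Q)+\Xi(Q,Q')\pmod{2\pi},
\end{equation*}
where $\Xi(Q,Q')\in\mathbb{R}$ is the corresponding signed sum of the $\xi_e$'s.
There are at most $rRM\leq e^{2\ell}$ lattice edges.
For large $C_1$, Lemma~\ref{lemma.dither} therefore shows that with high probability, every edge with good endpoints has $|\xi_e|\leq1/(8\ell^r)$.
In this event, $\|\Xi\|_\infty\leq1/4$.

We choose real representatives of $\vartheta$ by visiting the cells in lexicographic order.
At a new cell $Q$, pick one earlier neighbor $Q-e_i$ and take any representative on the edge joining them.
For each other earlier neighbor $Q-e_{i'}$, take the representative for which the signed sum around the square $Q$, $Q-e_i$, $Q-e_i-e_{i'}$, $Q-e_{i'}$ lies in $(-\pi,\pi]$.
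The sum of $\Xi$ around any square has modulus at most $1$.
By induction, it follows that
\begin{equation*}
\vartheta=\nabla\Theta+\Xi
\end{equation*}
for some real numbers $\Theta(Q)\equiv\theta(v_Q)\pmod{2\pi}$, where $\nabla$ is the difference operator on the grid of cells.

\medskip
\textit{Least squares.}
Applying the pseudoinverse gives $\nabla^\dagger\vartheta=\Theta+\theta_0+\nabla^\dagger\Xi$ for a constant $\theta_0$.
We bound $\nabla^\dagger\Xi$ without conditioning on the success of unwrapping.
Write $\Xi=P\xi$, where $\xi$ lists the errors on edges with good endpoints.
The matrix $P$ has entries in $\{0,\pm1\}$, with at most $2\ell^r$ nonzero entries in each row and $2r$ in each column, and so $\|P\|^2\leq4r\ell^r$.
The eigenvalues of $\nabla^*\nabla$ are $\sum_i4\sin^2(\pi k_i/2L)\geq4|k|^2/L^2$ for $k\in\{0,\ldots,L-1\}^r$.
Since the $\xi_e$'s are independent and centered, and since $r\geq3$,
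\begin{equation}
\label{eq.anchor error}
\E\sum_Q|(\nabla^\dagger\Xi)(Q)|^2
\leq C\sigma_0^2\|P\|^2\sum_{k\neq0}\frac{L^2}{|k|^2}
\leq C\sigma_0^2\ell^rL^r
\leq\frac{M\ell^{\mathcal{O}(1)}}n.
\end{equation}

\medskip
\textit{The remaining points.}
For $v\in Q$, a shortest path from $v_Q$ to $v$ stays in $Q$ and has at most $r\ell$ edges.
Thus, the squared distance from $\hat\theta(v)$ to $\theta(v)+\theta_0$ modulo $2\pi$ is at most
\begin{equation*}
2|(\nabla^\dagger\Xi)(Q)|^2+2r\ell\sum_{e\subseteq Q}\xi_e^2.
\end{equation*}
This sum includes edges with bad endpoints.
However, $1/\nu\geq e^{-\ell}$, so Lemmas~\ref{lemma.dither} and~\ref{lemma.reference}(iii) give
\begin{equation}
\label{eq.edge error}
\E\sum_e\xi_e^2
\leq CR\sum_m\min\bigg\{1,\frac1{\nu|Y(m)|^2}\bigg\}
\leq\frac{CR}\nu\sum_m\frac1{|Y(m)|^2+e^{-\ell}}
\leq\frac{M\ell^{\mathcal{O}(1)}}n.
\end{equation}
By \eqref{eq.anchor error}, \eqref{eq.edge error} and Markov's inequality, the squared phase errors sum to at most $M\ell^{\mathcal{O}(1)}/n$ with high probability.
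Separately, \eqref{eq.square root} shows that the vertex counts satisfy $\||\hat Y|-|Y|\|_\av^2\leq\ell/n$ with high probability.
Since $\|Y\|_\infty\leq\ell$, we get $\|\hat Y-e^{\ii\theta_0}Y\|_\av^2\leq\ell^{\mathcal{O}(1)}/n$.
Dividing by $h$ multiplies the error by at most $\ell^{C_r}$, and normalizing at most doubles it.
None of the implied exponents depends on $C_1$, so the error bound follows.

Each photon is processed in constant expected time.
The paths are found by searching pairs of cells, and $\nabla^*\nabla$ is diagonalized by the discrete cosine transform.
Everything other than the photons thus costs $M\ell^{\mathcal{O}(1)}$ operations, which is $\mathcal{O}(nM)$ for large $C_1$.
\end{proof}

\section{Reaching the quantum limit}

We improve the estimate of Theorem~\ref{theorem.coarse} in two steps, each with its own bounded collection of masks.
These masks do not depend on the estimate being improved.
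In this section, limits are taken as $M\to\infty$ and $n\to\infty$, uniformly in the signals.

The first step removes the logarithmic factors.
We linearize about the current estimate and solve a regularized Laplace equation.
Regularization sacrifices the bottom of the spectrum, but because the shifts are fresh, the current error has almost no energy there.

\begin{lemma}
\label{lemma.linearize}
For every $\eta>0$, there are $K$, $B$ and, for all large $M$, a random ensemble of $K$ admissible masks with the following property.
Fix unit vectors $x,x_0$ and $\delta\in(0,1]$ with $\dist(x,x_0)\leq\delta$.
From $x_0$, $\delta$ and the counts \eqref{eq.model}, one can compute in $\mathcal{O}(M\log M)$ operations a unit vector $x_1$ such that, with probability at least $1-\eta$,
\begin{equation*}
\dist(x_1,x)^2\leq B\Big(\frac1n+\delta^3\log^2M\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Choose the global phase of $x$ so that $\|x-x_0\|\leq\delta$.
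Pick $r\geq5$ with $\beta_r\leq\eta/3$; constants in this proof may depend on $r$.
Draw uniform shifts $a_1,\ldots,a_r$, and put $a_0:=0$.
Independently, draw masks $h_1,\ldots,h_6$ with independent entries, uniform on the unit circle for $h_1$ and uniform on the unit disc for the others.
Define the $\mathbb{C}^6$-valued functions
\begin{equation*}
V:=(F(h_kx))_{k=1}^6,\qquad W:=(F(h_kx_0))_{k=1}^6,\qquad U:=V-W.
\end{equation*}
The last five coordinates of $W(m)$ are independent and log-concave with covariance $I/4$, so they have a bounded joint density on $\mathbb{R}^{10}$.
Combining this with \eqref{eq.hoeffding}, we get
\begin{equation}
\label{eq.moments}
\E|V(m)|^8+\E|W(m)|^8+\E|W(m)|^{-8}\leq C,\qquad\E|U(m)|^8\leq C\delta^8.
\end{equation}

We measure with the $K=108(r+1)$ masks $(E_{a_i}h_k+\omega^th_{k'})/(2\sqrt K)$, which are admissible.
Applying \eqref{eq.polarization} to the counts yields unbiased estimates $R_i(m)$ of the matrices $V(m+a_i)V(m)^*$.
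Given the masks, these are independent over $(i,m)$, with mean squared Frobenius error at most $C(|V(m)|^2+|V(m+a_i)|^2)/n$.
We then compute
\begin{equation*}
T_i(m):=\frac{W(m+a_i)^*R_i(m)W(m)}{|W(m+a_i)|^2\,|W(m)|^2},
\qquad
S:=\frac{R_0W}{|W|^2}-\frac{\operatorname{Re}T_0-1}2\,W.
\end{equation*}
To interpret these, put $\psi:=W^*U/|W|^2$ and $\phi:=\operatorname{Im}\psi$, and note that $\E|\psi(m)|^4\leq C\delta^4$ by \eqref{eq.moments}.
Given the masks, the mean of $T_i(m)$ is $(1+\psi(m+a_i))(1+\overline{\psi(m)})$, and the mean of $R_0W/|W|^2$ is $(1+\overline\psi)V$.
Writing $(\nabla\phi)_i(m):=\phi(m+a_i)-\phi(m)$ and $T:=(T_i)_{i=1}^r$, we obtain
\begin{equation*}
\operatorname{Im}T=\nabla\phi+b+\xi,
\qquad
S=V-\ii\phi W+b'+\xi'.
\end{equation*}
Here, $\xi$ and $\xi'$ are centered given the masks, while
\begin{equation*}
b_i(m)=\operatorname{Im}\big(\psi(m+a_i)\overline{\psi(m)}\big),\qquad b'=\overline\psi U-\tfrac12|\psi|^2W.
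\end{equation*}
By \eqref{eq.moments} and H\"older's inequality, for every choice of shifts and all $m$, $m'$ and $i$,
\begin{equation}
\label{eq.small terms}
\E\|b\|_\av^2+\E\|b'\|_\av^2\leq C\delta^4,\qquad
\E\|\xi'\|_\av^2\leq\frac Cn,\qquad
\E\big[|W(m)|^2\xi_i(m')^2\big]\leq\frac Cn.
\end{equation}

Let $\Delta:=\nabla^*\nabla$, which has eigenvalues $\Lambda_j$, and let $H:=(\Delta+\delta)^{-1}\nabla^*$.
Our estimate of $V$ is
\begin{equation*}
\hat V:=S+\ii(H\operatorname{Im}T)W,
\end{equation*}
which is computed by fast Fourier transforms.
If $\phi_0$ denotes the average of $\phi$, then
\begin{equation*}
\hat V=(V-\ii\phi_0W)+b'+\xi'+\ii(H\xi)W+\ii\Big(Hb-\delta(\Delta+\delta)^{-1}(\phi-\phi_0)\Big)W.
\end{equation*}
The first term differs from $e^{-\ii\phi_0}V$ by at most $C(\phi_0^2+\delta|\phi_0|)$ in norm, and this has mean square at most $C\delta^4$.
The next two terms are controlled by \eqref{eq.small terms}.
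For the fourth, the entries of $\xi$ are independent given the masks, and each row of the matrix $H$ has squared Euclidean norm $\frac1M\sum_j\Lambda_j/(\Lambda_j+\delta)^2$.
So \eqref{eq.small terms} and Lemma~\ref{lemma.shifts}(ii) give
\begin{equation*}
\E\|(H\xi)W\|_\av^2\leq\frac Cn\cdot\frac1M\sum_j\E[\Lambda_j^{-1};\,\Lambda_j>0]\leq\frac Cn.
\end{equation*}
For the last term, let $\Omega$ be the event that the shifts generate $G$ and $\max_m|W(m)|\leq\log M$.
It has probability at least $1-\eta/2$ for large $M$, and on $\Omega$ we have $\Lambda_j>0$ for all $j\neq0$.
Since $\|H\|^2\leq1/\delta$, we have $\E\|Hb\|_\av^2\leq C\delta^3$.
Since $\phi$ is independent of the shifts, Parseval's identity and Lemma~\ref{lemma.shifts}(ii) give
\begin{equation*}
\E\Big[\|\delta(\Delta+\delta)^{-1}(\phi-\phi_0)\|_\av^2;\,\Omega\Big]\leq5\delta^2\,\E\|\phi\|_\av^2\leq C\delta^4.
\end{equation*}
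Altogether, $\E[\|\hat V-e^{-\ii\phi_0}V\|_\av^2;\,\Omega]\leq C(1/n+\delta^3\log^2M)$.
We take $x_1$ to be the normalization of $\overline{h_1}F^{-1}\hat V_1$ and apply Markov's inequality.
\end{proof}

The second step attains the sharp constant.
It is a single over-relaxed iteration of the Gerchberg--Saxton algorithm~\cite{GS}, used in the manner of a one-step estimator in statistics.

\begin{lemma}
\label{lemma.one step}
For every $\eta>0$ and $B>0$, there are $K$ and a random ensemble of $K$ admissible masks such that the following holds for all large $M$ and $n$.
Fix unit vectors $x,x_1$ with $\dist(x,x_1)^2\leq B/n$.
Let $\sigma$ be the entrywise phase of $\A x_1$, let $\mathbf{c}$ be the array of counts \eqref{eq.model}, and put
\begin{equation*}
\hat x:=2\A^*\big(\sigma\sqrt{\mathbf{c}/n}\,\big)-x_1.
\end{equation*}
Then $\dist(\hat x,x)^2\leq(1+\eta)/n$ with probability at least $1-\eta$.
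\end{lemma}

\begin{proof}
We use $J\geq2$ independent groups of $J$ masks.
Within a group, the $J$ mask values at each pixel form an independent uniform unit vector in $\mathbb{C}^J$, so that the group defines an isometry $\A_p$.
After dividing all masks by $\sqrt J$, the whole ensemble is admissible and $\A^*\A=I$.
A coordinate of a uniform unit vector in $\mathbb{C}^J$ has density proportional to $(1-|z|^2)^{J-2}$ on the disc, which is log-concave.
Hence every entry of $\A x$ and of $\A x_1$ has density at most $C_J$.

Choose the phase of $x$ so that $\langle x,x_1\rangle\geq0$, and put $u:=x-x_1$.
Entrywise, we write
\begin{equation*}
\sqrt{\mathbf{c}/n}=|\A x|+\xi,\qquad
|\A x|=|\A x_1|+\operatorname{Re}(\overline\sigma\A u)+\rho,
\end{equation*}
where $0\leq\rho\leq\min\{2|\A u|,|\A u|^2/(2|\A x_1|)\}$.
Substituting gives
\begin{equation}
\label{eq.three terms}
\hat x-x=2\A^*(\sigma\xi)+2\A^*(\sigma\rho)+\A^*\big(\sigma^2\,\overline{\A u}\big).
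\end{equation}

We start with the noise term.
By the density bound, each Poisson mean tends to infinity in probability.
Let $\mu_e$ and $v_e$ be the mean and variance of the entry $\xi_e$ given the masks.
By \eqref{eq.square root} and the limits stated after it, $\E[n\mu_e^2]\to0$ and $\E|nv_e-\frac14|\to0$.
In particular, $\E\|\A^*(\sigma\mu)\|^2=o(1/n)$.
Next, $\|\A^*(\sigma(\xi-\mu))\|^2$ is a quadratic form in $KM$ conditionally independent centered real variables.
Its matrix $P$ is positive semidefinite with $\|P\|\leq1/M$ and $\operatorname{Tr}P=1$.
The conditional mean of the form is $\sum_eP_{ee}v_e$, which equals $(1+o(1))/(4n)$ in probability.
By \eqref{eq.square root}, its conditional variance is at most $Cn^{-2}\operatorname{Tr}P^2\leq C/(n^2M)$.
Therefore,
\begin{equation*}
n\|2\A^*(\sigma\xi)\|^2\to1\quad\text{in probability}.
\end{equation*}

For the second term, we have $\rho^2\leq2|\A u|^{5/2}|\A x_1|^{-1/2}$.
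The Cauchy--Schwarz inequality, \eqref{eq.hoeffding} and the density bound then give $\E\|\rho\|_\av^2\leq C_J\|u\|^{5/2}=o(1/n)$.

For the third term, write $u=-\frac12\|u\|^2x_1+w$ with $w\perp x_1$.
The component along $x_1$ contributes at most $B/n$ to the norm.
The component $w$ contributes the average of the $J$ independent, identically distributed vectors $z_p:=\A_p^*(\sigma^2\overline{\A_pw})$, each of norm at most $\|w\|$.
We claim that
\begin{equation}
\label{eq.small mean}
\|\E z_1\|\leq CJ^{-1/8}\|w\|
\end{equation}
for an absolute constant $C$.
To see this, realize the unit vectors of the first group as $g(j)/|g(j)|$, where $g(j)$ is complex Gaussian with covariance $I/J$.
Let $\mathcal{G}$ be the operator with masks $g$, and let $\sigma_g$ be the phase of $\mathcal{G}x_1$.
For a fixed unit vector $y$, we compare
\begin{equation*}
\langle\E z_1,y\rangle=\E\big\langle\sigma^2\,\overline{\A_1w},\A_1y\big\rangle
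\qquad\text{with}\qquad
\E\big\langle\sigma_g^2\,\overline{\mathcal{G}w},\mathcal{G}y\big\rangle.
\end{equation*}
The second expectation vanishes.
Indeed, the restriction of $\mathcal{G}$ to $x_1^\perp$ is independent of $\mathcal{G}x_1$.
Hence the part of $y$ along $x_1$ contributes $0$ because $\E\mathcal{G}w=0$, and the orthogonal part contributes $0$ because $\E\sigma_g^2=0$.

Since $\E(1-|g(j)|)^2\leq\E(1-|g(j)|^2)^2=1/J$, replacing $\A_1y$ and $\A_1w$ by $\mathcal{G}y$ and $\mathcal{G}w$ changes the first expectation by at most $2J^{-1/2}\|w\|$.
Corresponding entries $Y$ and $Y_g$ of $\A_1x_1$ and $\mathcal{G}x_1$ satisfy $\E|Y-Y_g|\leq1/J$ and $\E|Y_g|^{-1}=\sqrt{\pi J}$, and so
\begin{equation*}
\E|\sigma^2-\sigma_g^2|^2\leq C\,\E\big(|Y-Y_g|/|Y_g|\big)^{1/2}\leq CJ^{-1/4}.
\end{equation*}
The entries of $\mathcal{G}w$ and $\mathcal{G}y$ are Gaussian with variances $\|w\|^2/J$ and $1/J$.
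By H\"older's inequality, replacing $\sigma$ by $\sigma_g$ thus costs at most $CJ^{-1/8}\|w\|$.
This proves \eqref{eq.small mean}.

It follows that the third term of \eqref{eq.three terms} has mean square at most $CJ^{-1/4}B/n+o(1/n)$.
We take $J$ large in terms of $\eta$ and $B$, and conclude by Markov's inequality.
\end{proof}

We can now assemble the three ensembles:

\begin{theorem}
\label{theorem.main}
There is an absolute constant $C_0$ such that for every $\varepsilon\in(0,1)$, there are $K$ and $M_0$ with the following property.
Whenever $M\geq M_0$ and $N\geq M(\log M)^{C_0}$, there are a random ensemble of $K$ admissible masks and a randomized algorithm such that for every unit vector $x\in\mathbb{C}^G$, the estimate computed from the counts \eqref{eq.model} satisfies
\begin{equation*}
\Pr\bigg(\dist(\hat x,x)^2\leq(1+\varepsilon)\frac MN\bigg)\geq1-\varepsilon.
\end{equation*}
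The algorithm uses $\mathcal{O}_\varepsilon(N)$ operations in expectation.
\end{theorem}

\begin{proof}
Put $\eta:=\varepsilon/10$ and $\ell:=\lceil\log N\rceil$.
For large $M$, we have $\ell\leq1+n^{1/C_0}+\log n\leq n^{2/C_0}$, and so $\ell^{C_0/2}\leq n\leq e^\ell$.
Multiplying an ensemble by $\sqrt\beta$ has the effect of replacing $n$ with $\beta n$.
Moreover, a union of admissible ensembles scaled in this way is admissible if the fractions $\beta$ sum to $1$.

First, take $T=\mathcal{O}(\log(1/\eta))$ independent copies of the ensemble of Theorem~\ref{theorem.coarse}, each with fraction $\eta/T$.
Put $\delta_0^2:=T\ell^{C_1}/(\eta n)$.
With probability at least $1-\eta$, more than half of the $T$ estimates are within distance $\delta_0$ of $x$.
In that event, we can choose an estimate $x_0$ within $2\delta_0$ of more than half of the estimates, and it satisfies $\dist(x_0,x)\leq\delta:=3\delta_0$.

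Next, apply Lemma~\ref{lemma.linearize} with an independent ensemble and fraction $\eta$.
If $C_0\geq6C_1+10$, then $\delta^3\log^2M\leq1/n$ for large $M$.
With probability at least $1-\eta$, we thus obtain $\dist(x_1,x)^2\leq B'/n$, where $B'$ depends only on $\eta$.

Finally, apply Lemma~\ref{lemma.one step} with a third independent ensemble and fraction $1-2\eta$.
With overall probability at least $1-3\eta$, the squared error is at most $(1+\eta)/((1-2\eta)n)\leq(1+\varepsilon)/n$.
The number of masks depends only on $\varepsilon$, and the last two steps take $\mathcal{O}_\varepsilon(M\log M)$ operations.
\end{proof}

The next result shows that no number of masks does better.
It is a form of the known limit on pure state estimation~\cite{BM,Hayashi,MP}.
For completeness, we include the symmetric subspace proof (see~\cite{Harrow}), which applies equally to arbitrary joint measurements of the photons.

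\begin{theorem}
\label{theorem.quantum limit}
Fix $\varepsilon\in(0,1)$.
Take any random admissible ensemble, of any size, and any estimator $\hat x$.
If $x$ is drawn uniformly from the unit sphere, independently of the masks, then
\begin{equation*}
\Pr\bigg(\dist(\hat x,x)^2\leq(1-\varepsilon)\frac MN\bigg)\to0
\end{equation*}
as $M\to\infty$ and $N/M\to\infty$, uniformly in the ensemble and the estimator.
\end{theorem}

\begin{proof}
Condition on the masks and on the estimator's internal randomness.
By adding a mask, we may assume that $\sum_k|d_k(j)|^2=1$ for all $j$.
The total count $T\sim\operatorname{Poisson}(N)$ is then independent of $x$, and we condition on it as well.
The counts are a function of an ordered list $o$ of $T$ detections, which has probability $|\langle x^{\otimes T},\varphi_o\rangle|^2$ for vectors satisfying $\sum_o\varphi_o\varphi_o^*=I$.
Let $z_o$ be a unit vector whose span contains the corresponding estimate, so that $\dist(\hat x,x)^2\geq1-|\langle x,z_o\rangle|^2$.

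Let $\Pi_T$ denote the projection onto the symmetric tensors of order $T$, which has rank $D_T:=\binom{T+M-1}{M-1}$.
Then $\E(xx^*)^{\otimes T}=\Pi_T/D_T$ and $\Pi_{T+k}\preceq\Pi_T\otimes I$, and so
\begin{equation*}
\E|\langle x,z_o\rangle|^{2k}
=\sum_o\frac{\|\Pi_{T+k}(\varphi_o\otimes z_o^{\otimes k})\|^2}{D_{T+k}}
\leq\frac{D_T}{D_{T+k}}
\leq\Big(1+\frac k{T+M}\Big)^{-(M-1)}.
\end{equation*}
With probability tending to $1$, we have $T\leq N+N^{2/3}$.
For such $T$, take $k=\lceil\varepsilon N\rceil$.
By Markov's inequality, the probability that $|\langle x,z_o\rangle|^2\geq1-(1-\varepsilon)M/N$ is at most
\begin{equation*}
\exp\Big(M\big(\varepsilon(1-\varepsilon)-\log(1+\varepsilon)+o(1)\big)\Big)\leq e^{-(\varepsilon^2/2-o(1))M}.\qedhere
\end{equation*}
\end{proof}

\section{Adversarial noise}

Theorem~\ref{theorem.main} makes essential use of the independence of shot noise.
In this section, we determine what happens without it.
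Define the \textit{noise amplification} at $x$ by
\begin{equation*}
\kappa(x):=\sup_{z:\,\dist(x,z)>0}\frac{\dist(x,z)}{\big\||\A x|-|\A z|\big\|_\av},
\end{equation*}
where absolute values are taken entrywise.
If the amplitudes $|\A x|$ are perturbed arbitrarily by at most $\eta$ in norm, then any signal that fits the data to within $\eta$ lies within $2\kappa(x)\eta$ of $x$.

\begin{theorem}
\label{theorem.adversarial}
The following hold.
\begin{itemize}
\item[(i)] For $M\geq2$ and every random ensemble of $K$ admissible masks, there is a unit vector $x$ such that $\kappa(x)\geq M^{1/K}/6$ with probability at least $1/2$.
\item[(ii)] There is an absolute constant $K_0$ such that for every $K\geq K_0$ and $M\geq M_0(K)$, some random ensemble of $K$ admissible masks has the following property: for every unit vector $x$, we have $\kappa(x)\leq M^{7/K}$ with probability at least $3/4$.
\end{itemize}
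\end{theorem}

\begin{proof}
For (i), we use a volume comparison like the one in~\cite[Theorem~11]{BCM}, applied to the masks themselves.
The points $p_j:=(|d_k(j)|)_{k=1}^K$ lie in the unit ball of $\mathbb{R}^K$.
Distinct coordinate signals $\delta_j,\delta_{j'}$ are at distance $\sqrt2$, while their amplitudes are at distance $|p_j-p_{j'}|$.
Put $\rho:=4(2/M)^{1/K}$, and call $j$ isolated if $|p_j-p_{j'}|>\rho$ for all $j'\neq j$.
If $\rho\geq2$, no index is isolated.
Otherwise, comparing volumes shows that at most $(1+2/\rho)^K\leq(4/\rho)^K=M/2$ indices are isolated.
Every other index has $\kappa(\delta_j)\geq\sqrt2/\rho\geq M^{1/K}/6$.
Averaging over the ensemble gives (i).

For (ii), take $r:=\lfloor(K-1)/3\rfloor$ and $\ell:=\lceil\log M\rceil$.
Use the polarized ensemble built from Lemma~\ref{lemma.reference}, padded with zero masks.
For large $K_0$, the events of Lemmas~\ref{lemma.shifts}(i) and~\ref{lemma.reference} hold together with probability at least $3/4$, and we assume they do.
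Constants below may depend on $r$.
Put $y:=F(hx)\circ\pi$, and call $v$ good if $|y(v)|\geq\tau:=\ell^{-C_r}M^{-1/(2r)}$.
Then every cube of side $2$ has fewer than $r$ bad points.

Take any $z$, and put $y':=F(hz)\circ\pi$.
For a lattice edge $e$, let $p=(A,B)$ and $p'$ list the values of $y$ and $y'$ at its endpoints.
Let $\eta_e$ be the largest change in the five moduli $|A|$, $|B|$, $|A+\omega^tB|$ when $p$ is replaced with $p'$.
By \eqref{eq.polarization}, we have $\|pp^*-p'p'^*\|_{\mathrm F}\leq C(|p|+|p'|)\eta_e$.
On the other hand,
\begin{equation*}
\|pp^*-p'p'^*\|_{\mathrm F}^2=|p|^4+|p'|^4-2|\langle p,p'\rangle|^2\geq\tfrac12\big(|p|^2+|p'|^2\big)\dist(p,p')^2.
\end{equation*}
Hence there is a unimodular $c_e$ with $|p'-c_ep|\leq C\eta_e$.
If two edges $e,e'$ share a good endpoint, it follows that
\begin{equation}
\label{eq.neighboring phases}
|c_e-c_{e'}|\leq C(\eta_e+\eta_{e'})/\tau.
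\end{equation}

Let $Q$ be a cube of side $2$, and let $\eta_Q$ be the largest $\eta_e$ over its edges.
The graph of $Q$ is $r$-regular and $r$-connected, so its good points induce a connected graph and each of its points has a good neighbor.
By \eqref{eq.neighboring phases}, there is a unimodular $c_Q$ within $C\eta_Q/\tau$ of $c_e$ for every edge $e$ of $Q$ with a good endpoint.
Since $|y|\leq\ell$, we get $|y'-c_Qy|\leq C\ell\eta_Q/\tau$ throughout $Q$.
The cubes $Q$ and $Q'=Q+e_i$ share $2^{r-1}\geq r$ points, one of which is good, and so \eqref{eq.neighboring phases} also gives $|c_Q-c_{Q'}|\leq C(\eta_Q+\eta_{Q'})/\tau$.

Now let $Q$ range over the cubes of side $2$ inside a cube of side $L+1$, where $L:=\lceil5M^{1/r}\rceil$.
These are indexed by a grid whose Laplacian has smallest nonzero eigenvalue at least $4/L^2$.
If $c_*$ is the $c_Q$ nearest to their average, then
\begin{equation*}
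\sum_Q|c_Q-c_*|^2\leq\frac{CL^2}{\tau^2}\sum_Q\eta_Q^2.
\end{equation*}
By Lemma~\ref{lemma.shifts}(i), the large cube covers $G$ with bounded multiplicity.
Therefore,
\begin{equation*}
\|h(z-c_*x)\|^2\leq\frac{C\ell^2L^2}{M\tau^2}\sum_Q\eta_Q^2\leq\frac{C\ell^2L^2}{\tau^2}\big\||\A x|-|\A z|\big\|_\av^2.
\end{equation*}
Dividing by $h$ gives $\kappa(x)\leq C\ell^{2C_r+1}M^{3/(2r)}$.
For large $M$, this is at most $M^{2/r}$, and $2/r\leq7/K$ whenever $K\geq21$.
\end{proof}

\section{Discussion}

In this paper, we replaced the expander in the polarization method with a lattice of bounded dimension.
We draw two conclusions:
\begin{itemize}
\item[(i)] Under shot noise, there is almost no tradeoff between masks and photons.
A bounded number of masks brings any given signal within a factor $1+\varepsilon$ of the quantum limit.
\item[(ii)] The logarithmic barrier of~\cite{BCM} persists for adversarial noise, whatever the design.
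With $K$ masks, the optimal amplification is $M^{\Theta(1/K)}$, and keeping it bounded requires $\Omega(\log M)$ masks.
\end{itemize}
We made no attempt to optimize constants, and the exponent $C_0$ produced by our proof is far too large for practice.
We do not know whether a bounded number of masks suffices at a bounded dose.
Our masks take a continuum of values and are assumed to be known exactly.
Some such precision is unavoidable, since $K$ masks with $q$ possible moduli can distinguish at most $q^K$ coordinate signals.
Finally, Theorems~\ref{theorem.main} and~\ref{theorem.adversarial}(ii) concern a signal that is fixed in advance.
We leave open whether a single bounded collection of masks achieves either bound for all signals at once.

\end{document}
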